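# Group-Sparse Model Selection: Exact Relaxations and Claw-Free Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting the $G$ groups that best approximate a signal is a weighted maximum coverage problem. It is NP-hard, and its relaxations can miss the correct groups even when the constraints are totally unimodular. We determine the group structures on which relaxation loses nothing. Among structures whose groups can be identified from their union, there is a single obstruction on four groups, the claw. Without a claw, the Pareto frontier lies on its convex hull for every signal. With a claw, the worst ratio between the two is exactly $8/9$. Our main result is a polynomial time algorithm for exact model selection, and hence for weighted set cover, on every claw-free structure. It is a covering counterpart of the theorem of Minty and Sbihi on stable sets. We also characterize the structures on which the linear relaxation and the latent group lasso are exact.

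## I. Introduction

The significant coefficients of a signal often occur in known, overlapping groups. Exploiting these groups lowers the number of measurements needed for recovery [2], and the list of active groups is often the actual object of interest.

Given groups $\mathfrak G=\{\mathcal G_1,\dots,\mathcal G_M\}$ and a signal $\mathbf x\in\mathbb R^N$, let $w(S)$ be the sum of $x_i^2$ over the variables covered by a selection $S\subseteq\mathfrak G$. The *model selection* problem and its *discrete relaxation* are

$$f(G)=\max_{|S|\le G}w(S),\tag{1}$$

$$\max_{S}\ w(S)-\lambda|S|,\qquad \lambda\ge0.\tag{2}$$

Baldassarre, Bhan, Cevher, Kyrillidis and Satpathi [1] showed that (1) is NP-hard, and that both (2) and the latent group lasso [3] can miss its solutions. They asked when relaxations are correct. We characterize the structures on which they are correct for all signals.

**Previous work.** Problem (1) is tractable for acyclic intersection graphs [1], incidence graphs of bounded treewidth [4] and totally balanced matrices [5]. For groups of size two it reduces to matching [6]. It is NP-hard for bipartite intersection graphs, where Caskurlu et al. [7] give an $8/9$-approximation. Integrality of the linear relaxation of (2) is governed by balanced matrices [8], but this does not determine which budgets (2) can reach.

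More is known for packing. Concavity in the cardinality is studied in [9], [10]. Stable sets in claw-free graphs are tractable by work of Minty [11] and Sbihi [12], with a correction by Nakamura and Tamura [13]. We borrow Minty's plan of computing augmenting paths by matching, and adapt his notions of wings and regularity. Our linking graphs are the exchange graphs used to analyze local search [14].

**Contributions.** We solve (1) in polynomial time on all claw-free structures. These can have unbounded treewidth and unbounded overlaps, and need not be balanced. Unlike in the stable set problem, consecutive groups of an augmenting path interact through their common variables, and variables covered twice couple distant parts of the path. Our matching problem is therefore only a relaxation, and most of the proof consists in showing that its value is exact.

For identifiable structures, defined below, we obtain the following classification.

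| Relaxation | Exact for all signals if and only if there is |
|---|---|
| Problem (2), or the best convex relaxation | no claw |
| Linear relaxation of (2) | no claw and no odd cycle |
| Latent group lasso with the best weights | no fork |

**Paper structure.** Section II contains the definitions and Section III states the main result. Sections IV and V treat discrete and convex relaxations, and Section VI concludes. The Appendix describes and analyzes the algorithm.

## II. Basic Definitions

We write $\bar f$ for the least concave majorant of $f$. The Pareto frontier of the approximation error lies on its convex hull exactly when $f=\bar f$.

**Definition 1.** A structure is **identifiable** if each group has a *private variable*, one that belongs to no other group. Equivalently, distinct selections have distinct unions.

**Definition 2.** Let $c,a_1,a_2,a_3$ be distinct groups.

- The groups $c,a_1,a_2$ form a **fork** if $a_1\cap c$ and $a_2\cap c$ are incomparable.
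- The four groups form a **claw** if each $a_i$ has a variable $r_i\in c$ that lies in no other $a_j$.
- A claw is a **spider** if each $a_i$ also has a variable $s_i\notin c$ that lies in no other $a_j$.

The **row** of a variable is the set of groups containing it, and has weight $x_i^2$. Thus a structure is claw-free exactly when

$$\text{among any three rows with a common group, one lies in the union of the other two.}\tag{C}$$

Examples are sliding windows of equal length, groups with at most two non-private variables, and the hierarchical groups of [1]. More generally, each group may be the union of any two root paths in a forest. Adding private variables preserves (C).

**Definition 3.** Given selections $S,T$, a row is *mixed* if it meets both but avoids $S\cap T$. A **linking graph** is a bipartite graph between $S\setminus T$ and $T\setminus S$ such that every mixed row contains both ends of some link. A **witness** of a link is a mixed row containing this link and no other.

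**Lemma 1.** *If $C$ is a component of a linking graph, then*
$$w(S\triangle C)+w(T\triangle C)\ge w(S)+w(T).$$
*In a linking graph with the fewest links, every link has a witness, and a group with three neighbors forms a claw with them.*

*Proof.* The new selections have the same union and intersection as $S,T$, and both meet every mixed row. This gives the inequality. A link without a witness can be deleted. Finally, a witness of $ca_i$ contains no other neighbor of $c$. ∎

## III. Tractability of Interpretations

**Theorem 1.** *On claw-free structures with rational weights, problem (1) can be solved exactly in polynomial time. All budgets together require $O(M^7)$ weighted perfect matching computations on graphs with $O(M)$ nodes.*

The proof is in the Appendix.

**Corollary 1.** *On claw-free structures, a minimum cost group cover of any set of variables can be found in polynomial time.*

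*Proof.* Let the costs be $\gamma_j\in[0,B]$. Give group $j$ a new private variable of weight $B-\gamma_j$. Give each variable to be covered weight $MB+1$, and the others weight $0$. If a cover with $G$ groups exists, an optimal selection of $G$ groups is a cheapest such cover. Try every $G$. ∎

**Remark 1.** Excluding only claws with four leaves does not suffice, since that class contains vertex cover in cubic graphs.

## IV. Discrete Relaxations

An optimal selection of size $G$ solves (2) for some $\lambda$ exactly when $f(G)=\bar f(G)$.

**Theorem 2.**

1. *If there is no spider, then $f=\bar f$ for every signal.*
2. *For the four groups of a spider, some signal has $f(2)=\frac89\bar f(2)$. The same holds for every identifiable structure that contains a claw.*
3. *For every structure and signal, $f\ge\frac89\bar f$.*

Hence (2) reaches all budgets for all signals on an identifiable structure if and only if it is claw-free. It does so on all subfamilies of an arbitrary structure if and only if there is no spider. Part 3 carries the constant of [7] over to arbitrary structures.

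*Proof.* (1) Choose optimal selections $S,T$ of sizes $G-1,G+1$ with $|S\cap T|$ largest, and a linking graph with the fewest links. Suppose $c$ has neighbors $a_1,a_2,a_3$. Replacing $a_i$ by $c$ in its selection enlarges the intersection, so it must uncover a variable $s_i$. This gives a spider.

Thus all degrees are at most two, and some component $C$ is a path with one more member of $T$ than of $S$. Lemma 1 gives $2f(G)\ge f(G-1)+f(G+1)$.

(2) Put weight $1$ on the six variables $r_i,s_i$ and $0$ elsewhere. In the identifiable case, take the $s_i$ private. Then $f(1)=3$, $f(2)=4$ and $f(3)=6$, so $\bar f(2)=9/2$.

(3) Suppose $f(G)<\bar f(G)$. There are $k_1<G<k_2$ with $G=(1-\alpha)k_1+\alpha k_2$ and $\bar f(G)=(1-\alpha)f(k_1)+\alpha f(k_2)$. Let $S_1,S_2$ be optimal selections of these sizes and put $\theta=k_1/k_2$. Set $s=\alpha(1-\frac1{9\theta})$ if $\theta>\frac19$, and $s=0$ otherwise.

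With probability $s$, select $G$ random members of $S_2$. Otherwise select $S_1$ and $G-k_1$ random members of $S_2$. A variable is then covered with probability at least:

- $1-s\ge1-\alpha$, if only $S_1$ covers it;
- $\alpha(1-\theta)+s\theta\ge\frac89\alpha$, if only $S_2$ covers it;
- $1-s(1-\alpha)(1-\theta)\ge\frac89$, if both cover it.

The last bound uses $(1-\theta)(1-\frac1{9\theta})\le\frac49$. Taking expectations proves the claim. ∎

## V. Convex Relaxations

Let $\mathbf A$ be the variable–group incidence matrix. We encode selections by binary vectors with $\mathbf y\le\mathbf A\boldsymbol\omega$. The value of a concave maximization over a convex set, subject to $\sum_j\omega_j\le G$, is concave in $G$. For the convex hull of the binary points and the objective $\sum_i x_i^2y_i$, this value is $\bar f$. By Theorem 2, *an identifiable structure has a convex relaxation with the correct value for all signals and budgets if and only if it is claw-free.*

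An *odd cycle* is a submatrix of $\mathbf A$ that is the incidence matrix of a cycle of odd length.

**Corollary 2.** *For an identifiable structure, the following are equivalent.*

1. *For every signal, (2) reaches every budget, and its linear relaxation has an integral optimum for every $\lambda$.*
2. *There is no claw and no odd cycle.*

*Proof.* If a $0/1$ matrix $\mathbf B$ has no odd cycle, then $\{\mathbf 0\le\mathbf u\le\mathbf 1:\mathbf{Bu}\ge\mathbf 1\}$ is integral [8]. Apply this to $[\mathbf A\ \mathbf I]$ and $\mathbf u=(\boldsymbol\omega,\mathbf 1-\mathbf y)$.

Conversely, take a cycle of odd length $n$. Give its variables weight $1$ and one private variable of each of its groups weight $n$, and let $\lambda=n+1$. Setting $\omega_j=\frac12$ on the cycle gives value $n/2$, while integral solutions give at most $(n-1)/2$. Theorem 2 supplies the rest. ∎

The latent group lasso, with weights $d_j>0$, minimizes $\sum_jd_j\|\mathbf v^j\|_2$ over decompositions $\mathbf x=\sum_j\mathbf v^j$ with $\operatorname{supp}\mathbf v^j\subseteq\mathcal G_j$. Call it *exact* if, whenever $\operatorname{supp}\mathbf x=\bigcup S$, every optimal decomposition uses exactly the groups of $S$.

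**Theorem 3.** *An identifiable structure admits exact weights if and only if it has no fork. In that case unit weights are exact.*

*Proof.* Suppose $r\in a\cap c$ and $d_c<d_a$. A signal with support $a$ and close to $\mathbf e_r$ is not optimally represented by $a$ alone. So exact weights agree on overlapping groups.

Given a fork of common weight $d$, choose $r_1\in(a_1\cap c)\setminus a_2$ and $r_2\in(a_2\cap c)\setminus a_1$. A signal with support $a_1\cup a_2$ and close to $\mathbf e_{r_1}+\mathbf e_{r_2}$ costs nearly $2d$ using $a_1,a_2$, but nearly $\sqrt2\,d$ using $c$ as well.

Now assume no fork and unit weights. Private variables force every group of $S$ to be used. By duality [3], there is $\mathbf u$ with $\|\mathbf u_{\mathcal G_j}\|_2\le1$ and $\mathbf v^j=\mu_j\mathbf u_{\mathcal G_j}$ for all $j$, where $\mu_j\ge0$ and used groups attain the bound.

If $c\notin S$ is used, then $\mathbf u_c$ is supported on $c\cap\bigcup S$. This set equals $c\cap a$ for a single $a\in S$. Since $\mathbf u$ is nonzero at a private variable of $a$, we get $\|\mathbf u_a\|_2>1$, a contradiction. ∎

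## VI. Conclusions

On identifiable structures, the exactness of each relaxation is decided by forbidden patterns, and convexity of all Pareto frontiers already implies tractability. Our algorithm covers every claw-free structure, identifiable or not. It remains open whether it extends to all spider-free structures, or to an additional budget on the number of variables.

## Appendix: An Augmenting Path Algorithm for Claw-Free Structures

Scale the weights to integer multiples of $2^M$ and give group $j$ a new private variable of weight $2^{j-1}$. Then $f(G)\bmod 2^M$ encodes an optimal selection. It therefore suffices, given an optimal $S$ of size $G$, to compute the number

$$\lambda=f(G+1)-f(G).$$

By Theorem 2, $S$ maximizes $\operatorname{val}(T)=w(T)-\lambda|T|$. We construct matching problems that describe walks through $S$. They include an optimal augmenting path, and we prove that no walk they describe does better.

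### A. Optimal substructure

**Lemma 2.** *Some optimal $T$ of size $G+1$ is linked to $S$ by a path $a_0c_1a_1\cdots c_\ell a_\ell$, with $a_i\in T$ and $c_i\in S$. Every link except the first and last has a witness containing only one member of $S$.*

*Proof.* Choose $T$ with $|T\triangle S|$ smallest, and a linking graph with the fewest links. Its degrees are at most two, so some component $C$ is a path with both ends in $T$. By Lemma 1, $S\triangle C$ is optimal, so $C$ is the whole graph.

Let $\rho$ witness a link $xy$ other than the first and last. Suppose $\rho$ contains a third group $z$ of degree two, with neighbors $z^\pm$. For all witnesses $\beta^\pm$ of $zz^\pm$, property (C) gives $\rho\subseteq\beta^-\cup\beta^+$. Neither $\beta^\pm$ contains both $x$ and $y$.

Name $x$ so that it lies in the class opposite to $z$. Then all witnesses of one link at $z$ contain $x$, and we may replace that link by $zx$. The result has the fewest links and a group of degree three, contradicting Lemma 1. Since every $c_i$ has degree two, the claim follows. ∎

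**Lemma 3.** *$S$ still maximizes $\operatorname{val}$ after deleting all rows with at least three members of $S$.*

*Proof.* Otherwise choose a strictly better $T$ closest to $S$. By Lemma 1, every linking graph for the remaining rows is connected. Take one with the fewest links, which is a path or a cycle.

The selection $T$ misses some deleted row $e$, and some $c\in e\cap S$ has two neighbors $a,a'$. For all witnesses $\rho$ of $ca$ and $\rho'$ of $ca'$, property (C) gives $e\subseteq\rho\cup\rho'$. Hence $e\cap S=\{c,c',c''\}$, with $c'$ in every $\rho$ and $c''$ in every $\rho'$.

We may replace $ca$ by $c'a$, and the result must again be connected with degrees at most two. So $c'$ is the end of the path beyond $a'$. Likewise $c''$ is the end beyond $a$. Let $d,d'$ be the other neighbors of $a,a'$.

Making both replacements would isolate $c$. So some mixed row $J$ contains exactly the links $ca,ca'$, and avoids $c',c''$. By (C) applied to $\sigma,\rho,J$, every witness $\sigma$ of $da$ contains $c'$ or $a'$. They cannot all contain $c'$, since replacing $da$ by $c'a$ would disconnect the graph. So some $\sigma$ contains $a'$.

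Symmetrically, some witness $\sigma'$ of $a'd'$ contains $a$. The rows $\sigma,J,\sigma'$ now violate (C), because of $d,c,d'$. ∎

From now on these rows are deleted.

### B. Local structure

Call the members of $S$ *vertices*. A row is *free*, a *row at $c$*, or *shared*, according to whether it contains no vertex, only the vertex $c$, or two vertices.

For $a\notin S$, the *trace* $t_c(a)$ is the set of rows at $c$ containing $a$. We omit $c$ when it is clear. By (C), at most two traces of $a$ are nonempty. If those at $c$ and $d$ are nonempty, we call $a=cd$ an *edge*, with *far end* $d$ as seen from $c$. Rows at $c$ are compared as sets of edges.

Two edges are *twins* if they have the same ends, and equal traces at one end. The edges at $c$ are partitioned into *wings*, initially according to their far ends. A *pair* at $c$ consists of two edges in different wings with incomparable traces. Its members are *partners*.

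Each of the following is a direct application of (C).

- **(P1)** No three edges at $c$ are *independent*, meaning that each lies in a row at $c$ missing the other two.
- **(P2)** Let rows $e,e'$ at $c$ contain $a=cd$, and let $x\in e\setminus e'$ and $y\in e'\setminus e$ be edges. If $y$ is outside the wing of $a$, then $x$ is inside it and $t_d(a)\subseteq t_d(x)$.
- **(P3)** Let $e$ be shared by $c,c'$. Of two edges with incomparable traces at $c$, one lies in $e$. If an edge $a\in e$ lies in a row at $c$ together with an edge $b\notin e$ of another wing, then $a=cc'$.
- **(P4)** If a free row contains edges $a=cd$ and $b$, then $t_c(a)\subseteq t_c(b)$ or $t_d(a)\subseteq t_d(b)$.

For (P2) and the second part of (P3), the third row is a row at the far end of $a$ containing $a$. By (P4), two edges in a free row have a common end. If they have only one, their traces there are equal.

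**Lemma 4.** *Let $L,R$ be disjoint rows at $c$, each meeting at least two wings, such that neither can be replaced by a larger row. Let $\kappa$ be the set of rows at $c$ containing $L\cup R$.*

1. *If a row at $c$ outside $\kappa$ contains $x\in L$ and $y\in R$, then $x,y$ have the same far end and equal traces there.*
2. *Edges outside $L\cup R$ have traces contained in $\kappa$. If $L\cup R$ meets three wings, they belong to no pair.*
3. *If a pair lies in $L$, every edge of $R$ is a twin, at its far end, of a member of that pair.*

*Proof.* (1) Call the row $J$. If $x,y$ lie in different wings, (P2) confines $L\setminus J$ to the wing of $x$ and $R\setminus J$ to that of $y$. So $J$ meets two wings of each of $L,R$. Applying (P2) in the second wings gives $J\in\kappa$.

Hence $J\cap(L\cup R)$ lies in one wing. Now (P2), applied to $J,L$ at $x$ and to $J,R$ at $y$, gives the claim.

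(2) By (P1), a row containing an outside edge contains $L$ or $R$. By maximality it meets the other, so the proof of (1) places it in $\kappa$. An outside edge can therefore be paired only with another outside edge. The two rows separating them violate (P2) at an edge of $L\cup R$ in a third wing.

(3) By (P1), the two rows separating the pair cover $R$. Apply (1). ∎

**Splitting.** While some unsplit vertex $d$ has such rows $L,R$ that together meet at least three wings, declare it *split*, with *sides* $L,R$. Delete its other edges. At each neighbor $c$, divide the wing of edges $cd$ according to their side at $d$.

These steps preserve (P1)–(P4). For (P3), use the side of $a$ as the third row. For (P2), the new case has $a$ and $y$ on opposite sides of $d$. Their traces at $c$ differ, so by Lemma 4(1) every row of $t_d(a)\setminus\kappa$ misses $y$. By (C) it contains $x$. Thus $x$ is on the side of $a$, and so it also lies in all rows of $\kappa$.

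After splitting ends, call an edge *regular* at an unsplit vertex if it has partners in at least two wings. A pair is *irregular* if neither member is regular.

**Lemma 5.** *Let $c$ be unsplit.*

1. *For regular $k$, the set $\kappa(k)=t(k)\cap t(b)$ is the same for all partners $b$.*
2. *All regular edges lie in one wing $W_c$. If $k$ is regular and $x\notin W_c$, then $x$ is a partner of $k$ or $t(x)\subseteq\kappa(k)$.*
3. *All irregular pairs use the same two wings. If $(a,b)$ is one, every $z$ in a third wing has $t(z)\subseteq t(a)\cap t(b)$.*
4. *If moreover $k$ is regular, then one of $a,b$, say $b$, lies in $W_c$. The edge $k$ is a partner of $a$ and of an edge in a third wing, and $\kappa(k)\subseteq t(a)\cap t(b)$.*

*Proof.* Let $x,y,z$ lie in three distinct wings. By (P2), $t(y)\cap t(x)$ and $t(y)\cap t(z)$ are nested. By (P1), the three edges are therefore not mutual partners. We also obtain:

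> (∗) If $t(x)\subseteq t(y)$ and $(x,z)$ is a pair, then $(y,z)$ is a pair with the same intersection of traces.

These two facts prove (1) for partners in different wings, and hence for all partners. By (∗), an edge in a third wing that is comparable with both members of a pair has its trace contained in both.

No pair $(k,l)$ has two regular members. Otherwise, take a partner $l'$ of $k$ outside the wing of $l$, and a partner $k'$ of $l$ outside the wing of $k$. The traces of $l,l'$ are comparable, so some row $R$ contains $l,l'$ and misses $k$. By (1) it misses $k'$. Similarly, some row $L$ contains $k,k'$ and misses $l,l'$. By (P2) these rows are disjoint, so $c$ would have been split.

For (2), let $x$ be outside the wing of $k$ and not a partner of $k$. Choose a partner $b$ of $k$ outside the wing of $x$. Since $b$ is not regular, it is comparable with $x$. Hence $t(x)\subseteq\kappa(k)\subsetneq t(k)$. For two regular edges in different wings this would hold in both directions, which is impossible.

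For (3), $z$ is a partner of neither $a$ nor $b$, which gives the inclusion. By (∗), a partner of $z$ is also a partner of each of $a,b$ that lies outside its own wing. It is therefore regular, and $z$ belongs to no irregular pair.

It also follows that a regular $k$ is not in a third wing. So it has a partner $z$ in a third wing, and (4) follows from (∗) and $\kappa(k)\subseteq t(z)$. ∎

### C. Overview of the algorithm

Paths in Lemma 2 with $\ell\le2$ are handled by enumerating all selections of size $G+1$ within distance five of $S$.

For longer paths, guess the six distinct groups $a_0,c_1,a_1,a_{\ell-1},c_\ell,a_\ell$. Call $c_1,c_\ell$ *terminals*. We require $a_1$ and $a_{\ell-1}$ to join their respective terminals to nonterminal vertices. Remove all other edges at the terminals, exclude $a_0,a_\ell$ from the edges, and perform the splitting. Discard the guess if this deletes $a_1$ or $a_{\ell-1}$.

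A *transition* joins two edges at a nonterminal vertex and earns a *credit*. The permitted transitions are the following.

| Vertex | Kind | Edges | Credit |
|---|---|---|---|
| split | port | $x\in L$, $y\in R$ | $w(t(x))+w(t(y)\setminus\kappa)$ |
| split | direct | a pair $x,y$ on one side | $w(t(x)\cup t(y))$ |
| unsplit | port | regular $k$, any $x$ | $w(t(k)\setminus\kappa(k))+w(t(x))$ |
| unsplit | direct | an irregular pair $x,y$ | $w(t(x)\cup t(y))$ |

In the last three lines, the two edges must have different far ends.

A **plan** is a set of edges, containing $a_1,a_{\ell-1}$ and no two twins, that is partitioned into transitions at each nonterminal vertex. Each vertex has at most one port transition. We append the transitions $a_0c_1a_1$ and $a_{\ell-1}c_\ell a_\ell$, each credited with the weight of the union of its two traces. A plan then consists of one open walk and some closed walks, which we call *routes*.

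The **gain** of a plan or route is the sum of these terms.

- Each edge, and each of $a_0,a_\ell$, contributes the weight of its free rows minus $\lambda$. A free row containing $a_0$ or $a_\ell$ is counted for one of these two groups and for no other.
- Each visit to $c$ contributes its credit, plus $\lambda$, minus the weight of all rows at $c$.
- The visit to $c_1$ also pays for the rows shared by the two terminals that miss $a_0,a_1,a_{\ell-1},a_\ell$.

Every plan has gain $g-\lambda$, where $g$ does not involve $\lambda$. We maximize $g$ by perfect matching, as follows.

1. Represent each edge by two adjacent nodes, one for each end. Delete the two nodes at the terminals.
2. At each nonterminal vertex, classify the edges by trace and far end. Represent each class by two adjacent nodes, an entry and an exit. Join the entry to the nodes of its edges at that vertex.
3. For each direct transition, join the two exits.
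4. For port transitions, add two adjacent nodes at the vertex. Join each to the exits permitted in the corresponding role, with that role's summand of the credit.

Direct arcs carry their credits, and the remaining terms are placed on arcs used by the corresponding edge or visit. By Lemma 5(2), regularity is constant on each class, so the construction is well defined. Perfect matchings correspond to plans.

We discard the components of this graph that contain no node of $a_1$ or $a_{\ell-1}$, and consider only the remaining plans.

The algorithm returns the largest $g$ or enumerated improvement. If $\ell\ge3$, the path of Lemma 2 is a plan for the correct guess. Its inner transitions are pairs, so it survives splitting and receives exact credits. Every row for which it pays is missed by $T$, because mixed rows contain links. Hence its gain is nonnegative.

It remains to prove that **every route has gain at most zero**.

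### D. Proof of correctness

By Lemma 4(3), a direct transition and any other transition at a split vertex would involve two twins. So split vertices, like terminals, are visited at most once. By Lemmas 4(1) and 5(2), no credit exceeds the weight of the union of the two traces.

**Cutting.** Suppose a route has, at an unsplit vertex $c$, a port transition $(k,x)$ and an irregular transition $(a,b)$ with $b\in W_c$. Suppose also that $x$ lies in a third wing, or that $(k,x)$ is not a pair. By Lemma 5,

$$t(x)\subseteq t(a)\cap t(b).$$

A *cut* replaces these visits by the port transition $(k,a)$ and a *stub*, which is a visit using only $b$, with credit $w(t(b))$. The edge $x$ becomes *loose* at $c$. Stubs and loose edges are ends of the resulting routes.

The total gain increases by $w(t(a)\cap t(b))-w(t(x))\ge0$. Each vertex can be cut only once. When $x$ is not in a third wing, we will cut only if the resulting route of $x$ has no other edge at $c$ than $b$.

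**Lemma 6.** *A visit to a nonterminal vertex $c$ uses an edge of every row $e$ shared by $c,c'$, unless $c$ is unsplit and $c'$ is split.*

*Proof.* For incomparable traces this is (P3). In the remaining cases $c$ is unsplit, so assume that $c'$ is unsplit too.

Let $(k,x)$ be a port transition that is not a pair. Then $\kappa(k)\neq\emptyset$. If $k\notin e$, (P3) shows that all partners of $k$ lie in $e$ and have far end $c'$. This contradicts regularity.

Now let $b\notin e$ be a stub, created from $(a,b)$ and $k$. Take a partner $z$ of $k$ in a third wing, and a row $I\in t(z)\setminus t(k)$. This row contains $a,b$. By (P3) we get, in turn, $a\in e$, $a=cc'$, $z\notin e$ and $k\in e$.

Rows of $t(a)\setminus t(b)$ miss $k$. So by (P1), some row $\sigma$ at $c$ contains $b,k$ and misses $a$. Let $d\ne c'$ be the far end of $b$ and $k$. Applying (P2) to $\sigma,I$ gives $t_d(b)\subseteq t_d(k)$. Applying (C) to $\sigma$, $e$ and any row of $t_d(k)$ gives the reverse inclusion. So the plan contained twins, a contradiction. ∎

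**Lemma 7.** *A route that visits no vertex twice has gain at most zero.*

*Proof.* Obtain $T$ from $S$ by removing the visited vertices and inserting the other groups of the route. By Lemma 6, every shared row that $T$ misses has been paid for.

Two edges of the route with a common end either form a transition there, or one of them is loose there. In both cases their traces at that end differ. If they have both ends in common, they lie on opposite sides of one of these ends. By (P4), applied in both directions, no free row is counted twice.

Thus the gain is at most $\operatorname{val}(T)-\operatorname{val}(S)\le0$. ∎

**Lemma 8.** *Suppose a closed route winds $m\ge2$ times around a cycle of at least three unsplit vertices, and all its transitions are pairs. Then it has gain at most zero, or it can be divided into two closed routes with the same total gain.*

*Proof.* We will order the edges of each wing and join edges of equal rank.

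At a vertex $c$, let $U^-,U^+$ be the $m$ incoming and $m$ outgoing edges of the route. Restrict rows to these edges and write $J^\pm=J\cap U^\pm$. A *bridge* is a row at $c$ meeting both sets. By (P2), intersecting bridges are nested on $U^-$ and nested on $U^+$.

For distinct edges $u,v$ of the route with the same ends, say that $v$ *dominates* $u$ at an end $d$ if $v$ lies in

- every row at $d$ containing $u$, and
- every free row containing $u$ and an edge of the route in the other wing at $d$.

The proof of (P2) yields domination in this sense, because such a free row misses the edge $y$ of (P2), by (P4).

*Step 1: ladders.* Call $c$ a *ladder* if it has disjoint bridges. Choose maximal ones $L,R$, and apply Lemma 4 to the edges of the route.

A ladder has no regular edge $k$. Indeed, some transition at $c$ is irregular, so $k$ would lie in one of the two wings, say that of $U^+$. Take $x\in L^-$ and $y\in R^-$. By (P2), $k$ misses one of the two rows, say $R$. By Lemma 5(2), $y$ is then a partner of $k$, so $L\notin\kappa(k)$ and $k\notin L$. Thus $x,y,k$ are independent.

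If all vertices of the cycle were ladders, Lemma 5(3) would place the route in a discarded component. So some vertex is not a ladder.

By Lemma 4, the transitions match $L^-$ with $R^+$ and $R^-$ with $L^+$. If two transitions are of the same one of these types, exchanging their outgoing edges divides the route and preserves the gain. We may therefore assume $L=\{x,y'\}$ and $R=\{y,x'\}$, where primes mark outgoing edges. Call these four edges *special* at $c$.

If $m>2$, any other transition $(v,v')$ is separated by two rows of $\kappa$. By (P2), $v$ dominates $x,y$ and $v'$ dominates $x',y'$ at their far ends.

*Step 2: knots.* Suppose $x\in U^-$ and $x'\in U^+$ lie in a common free row, and are not on the same side of a ladder. Then $t(x)=t(x')$. Let $(x,y')$ and $(y,x')$ be their transitions, and choose

$$\alpha\in t(y)\setminus t(x),\quad \beta\in t(x)\setminus t(y),\quad \alpha'\in t(y')\setminus t(x),\quad \beta'\in t(x)\setminus t(y').$$

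The rows $\alpha,\beta$ are not nested on $U^-$. At a ladder both would lie in $\kappa$, so $c$ is not a ladder. Since $\beta$ is a bridge, $\alpha$ is not, and likewise $\alpha'$ is not.

By (P1), $y'\in\beta$ and $y\in\beta'$. By (P2), $y$ dominates $x$ and $y'$ dominates $x'$ at their far ends. We call $\{x,x'\}$ a *knot*, and call its edges *special* at $c$.

A vertex has at most one knot. Two knots have different traces, since there are no twins. So, after renaming, some bridge contains an edge $z$ of the second knot and misses $x,x'$. By nesting with $\beta,\beta'$, it misses $y,y'$. Every row at $c$ containing $z$ is a bridge, so $z,y,y'$ are independent.

Steps 1 and 2, with the absence of twins, give:

> (†) An edge special at $c$ is not dominated at $c$. It is dominated at its far end, unless $m=2$ and $c$ is a ladder.

*Step 3: bridges.* Let $J$ be a bridge that meets every bridge. Call it *binding* if some transition has only its incoming edge in $J$, and another has only its outgoing edge in $J$. We claim:

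> If $J$ is binding, every transition not contained in $J$ has an edge outside $J$, not special at $c$, that dominates at its far end all edges of $J$ in its wing.

Call $v\in U^-\setminus J$ *left* if some row $\alpha\ni v$ at $c$ misses an edge of $J^+$. Call $v'\in U^+\setminus J$ *right* if some row $\beta\ni v'$ at $c$ misses an edge $z\in J^-$. If a transition has exactly one edge outside $J$, that edge is left or right. So both kinds exist.

Take any left $v$ and right $v'$. Nesting with $J$ gives $v'\notin\alpha$ and $v\notin\beta$, so $J\subseteq\alpha\cup\beta$ by (P1). By (P2), $v$ dominates $J^-\cap\alpha$, which contains $z$, and $z$ dominates $J^-\cap\beta$. Thus $v$ dominates $J^-$. Symmetrically, $v'$ dominates $J^+$.

Now suppose both edges of a transition are outside $J$ and neither is left or right. Then the two rows separating them contain $J$, and by (P2) both edges have the required domination.

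Finally, the special edges of a ladder lie in $J$. If a knot lies outside $J$, its rows contain $J$ by nesting, so its edges are neither left nor right. This proves the claim.

*Step 4: ordering.* For an edge $u$, let $\varphi(u)$ be the number of bridges containing it at its head, minus the number at its tail. In each wing, put the edges special at the tail first and those special at the head last. Order the rest by increasing $\varphi$. By (†), an edge is special at both ends only if $m=2$ and both ends are ladders.

Order the special edges of each ladder so that neither $L$ nor $R$ contains two edges of equal rank. This is automatic if $m\ge4$. If $m=3$, give $x,x'$ rank two. If $m=2$, the order of $U^-$ determines that of $U^+$, and these choices are consistent because some vertex is not a ladder.

Joining equal ranks produces $m$ simple cycles. No row $J$ at $c$ contains more new couples than old transitions. This is clear for non-bridges and for the sides of a ladder. Every other bridge meets all bridges. If it is not binding, it already contains $\min(|J^-|,|J^+|)$ transitions.

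Let $J$ be binding, let $v\in U^-$ be supplied by Step 3, and let $u\in J^-$. Nesting and domination give $\varphi(v)<\varphi(u)$, and by (†) $u$ is not special at its tail. So $v$ precedes $u$. Symmetrically, a supplied outgoing edge follows all of $J^+$.

If Step 3 supplies $n^-$ incoming and $n^+$ outgoing edges, at most $m-n^--n^+$ ranks occur in both $J^-$ and $J^+$. This is the number of old transitions inside $J$. Hence the new cycles cover each row at $c$ at least as often as the old transitions did.

*Step 5: shared rows.* Let $e$ be shared by $c$ and another vertex. By symmetry, assume that $e$ avoids the successor $d$ of $c$. If $e$ contains $U^-$ or $U^+$, every new cycle meets it.

Otherwise, (P3) gives transitions $(x,x')$ and $(y,y')$ with $x,y'\in e$ and $x',y\notin e$. By (C), some row $J$ at $c$ contains $y$ and $x'$.

Also by (C), every $\gamma\in t_c(y')$ lies in $e\cup\rho$ for every $\rho\in t_d(y')$. So $\gamma$ misses $y$, and in particular $y'\notin J$. If some $\gamma$ contained $x'$, we would get $t_d(y')\subseteq t_d(x')$, and (P2) applied to $\gamma,J$ would give equality. Thus no row at $c$ contains both $x'$ and $y'$.

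By (P1), some row at $c$ then contains $x$ and $y'$. It is not nested with $J$, so $c$ is a ladder with $\kappa=\emptyset$. Hence $m=2$, the transitions at $c$ are unchanged, and both cycles meet $e$.

By Steps 2 and 4, no new cycle has two edges in a free row. Let $T_1,\dots,T_m$ be the selections given by the new cycles. The gain of the route is at most $\sum_j(\operatorname{val}(T_j)-\operatorname{val}(S))\le0$. ∎

We can now finish the proof. Call an open route *clean* if, read from one of its ends, it starts with one of the following:

- $a_0$ or $a_\ell$;
- an edge cut loose in a third wing;
- a stub at a vertex $c$ that the route never again leaves through $W_c$.

We show by induction on the number of transitions that every closed or clean route has gain at most zero. By Lemma 7, we may assume that some vertex is repeated.

*Closed routes.* If a repeated vertex uses three wings, cut there. Each resulting route is closed or ends with the loose edge, so induction applies.

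Otherwise each repeated vertex uses two wings, each at least twice. Two edges of one wing cannot form a transition at their far end, so its neighbors are repeated too. The route thus winds around a cycle of at least three unsplit vertices.

If some port transition $(k,x)$ is not a pair, orient the route from $x$ to $k$ and cut with the preceding visit to that vertex. This gives a shorter closed route and a route covered by Lemma 7. If all transitions are pairs, apply Lemma 8.

*Clean routes.* Let $c$ be the first vertex to be repeated. Let the first visit enter by $p$ and leave by $q$, and let the second enter by $r$.

The edge $r$ is not in the wing of $q$, since their far end would then be repeated earlier. The same holds for $p$, unless $p$ is loose. If $p$ is loose, it is alone in its wing at its loose end. As $c$ is unsplit, no other edge of the route then has the same ends as $p$.

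The first visit is not a stub, since the second would then leave through $W_c$. The second is not a stub either, since $r$ and one of $p,q$ would then lie in $W_c$.

So $p,q,r$ lie in three wings. By Lemma 5, one of them is the third-wing edge $x$ of a port transition $(k,x)$.

- If $x=r$, cut with the first visit. One resulting route ends with the loose edge $x$. The other keeps the clean start and the directions of its visits.
- If $x\in\{p,q\}$, the second visit leaves through $W_c$. Cut with the last visit that does so. The part following that visit starts with a clean stub. Every other resulting route is closed or ends with $x$.

Induction applies in both cases. Hence every plan has gain at most zero, and the algorithm returns $\lambda$.

### E. Running time

There are at most $M$ augmentations, each with $O(M^6)$ guesses. For each guess, splitting and the construction of the graph take polynomial time. The graph has $O(M)$ nodes and weights of polynomial bit length, so a maximum weight perfect matching can be found in polynomial time [6]. This proves Theorem 1. ∎
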